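\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\title{An $i$\textsc{-Mark} game that defines multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\mex}{mex}
\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\thegame}{\texorpdfstring{$i$-Mark$(\{1\},\{2,3\})$}{i-Mark(\{1\},\{2,3\})}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\GG}{{\mathbb G}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\NN}{{\mathcal N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\begin{document}
\maketitle

\begin{abstract}
In the impartial game $\imark(\{1\},\{2,3\})$, a move replaces a pile of $n>0$ tokens by a pile of $n-1$, $n/2$ or $n/3$ tokens, provided that the new size is an integer. Friman and Nivasch (2021) found no pattern in the Sprague--Grundy sequence of this game, and asked for a characterization of it.

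We prove that multiplication is first-order definable from addition and the set of $P$-positions of the game. Hence the first-order theory of this set with addition is undecidable, and no finite automaton recognizes the set in any numeration system in which a finite automaton can check sums. The main step is to determine the repetitions of the sequence: up to constants, the longest block that occurs twice at distance $t$ has length $\min(2^\alpha,3^\beta)$, where $2^\alpha$ and $3^\beta$ are the largest powers of $2$ and $3$ dividing $t$. This also implies that the sequence is not morphic. Along the way we prove that the Sprague--Grundy value $3$ occurs with bounded gaps, which Friman and Nivasch left open. Finally, we prove that the Sprague--Grundy function of $\imark(\{1\},\{a,b\})$ with addition has an undecidable theory whenever $a$ is even, $b$ is relatively prime to $a$, and $b>8a$.
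\end{abstract}

\section{Introduction}

Sopena's game $\imark(S,D)$ \cite{Sopena} is specified by a set $S$ of positive integers and a set $D$ of integers that are at least $2$. Its positions are the numbers $n\in\N=\{0,1,\ldots\}$. From $n>0$ one may move to $n-s$ if $s\in S$ and $s\le n$, and to $n/d$ if $d\in D$ and $d\mid n$. Two players alternate, and a player who cannot move loses.

Many of these games with one divisor have been solved by explicit formulas. No such formula is known for the smallest game with two divisors, $\imark(\{1\},\{2,3\})$. In this paper we give a reason: every statement of first-order arithmetic can be translated into a statement about sums and the $P$-positions of this one game.

\subsection{Related games}

Aperiodic games are often solved by writing the positions in a suitable numeration system. The classical example is Wythoff's game, with the Fibonacci system. For the subtraction-division games \textsc{Mark} and \textsc{Mark}-$t$, in which quotients are rounded down, Fraenkel \cite{Fraenkel} and Guo \cite{Guo} used the expansions in base $2$ and base $t$. Duch\^ene, Parreau and Rigo \cite{DPR} showed how solutions of this type allow certain questions about a game to be decided mechanically.

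In the opposite direction, Larsson and W\"astlund \cite{LW} proved undecidability results for subtraction games, and Gurvich and Vyalyi \cite{GV} proved hardness results. Their games have several piles, and the moves are designed in order to simulate a computation.

\subsection{Background on impartial games}

The \emph{options} of a position are the positions reachable from it in one move. The \emph{Sprague--Grundy value} $\SG(n)$ is the $\mex$ of the values of the options of $n$, that is, the least nonnegative integer that is not among them. These values determine optimal play in sums of games. The positions of value $0$ are the \emph{$P$-positions}, from which the player to move loses, and the others are the \emph{$N$-positions}. We denote the two sets by $\PP$ and $\NN$. Thus $n\in\PP$ exactly when all options of $n$ lie in $\NN$. The \emph{outcome sequence} is given by $p(n)=1$ for $n\in\PP$ and $p(n)=0$ for $n\in\NN$.

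\subsection{Patterns, automata and logic}\label{sec_logic}

For $k\ge2$ and $n\ge1$, let $\nu_k(n)$ be the largest $e$ with $k^e\mid n$, and let $V_k(n)=k^{\nu_k(n)}$. A \emph{block} of a sequence is a string of consecutive terms.

A sequence is \emph{$k$-automatic} if a finite automaton computes its $n$th term from the base-$k$ digits of $n$. More generally, call a numeration system \emph{addable} if it represents $\N$ bijectively by a regular language, and a finite automaton reading three representations in parallel can check whether $x+y=z$. The integer bases and the Fibonacci system are addable. If a sequence $f$ is computed by a finite automaton in an addable system, then the first-order theory of $(\N,+,f)$ is decidable \cite{BHMV,KN}. An undecidability theorem therefore rules out all these systems at once. Another standard kind of pattern is a \emph{morphic} sequence, which is a letter-to-letter image of an infinite word generated by iterating a substitution.

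Throughout, \emph{definable} means first-order definable, and \emph{arithmetical} means definable in $(\N,+,\times)$. Villemaire \cite{Villemaire} proved that $(\N,+,V_2,V_3)$ defines multiplication. B\`es \cite{Bes} strengthened this result, and Hieronymi and Schulz \cite{HS} showed that the sets of powers of $2$ and of $3$ already give an undecidable theory. These theorems start from sets that are automatic in two different bases. It is not apparent how to extract such sets from $\imark(\{1\},\{2,3\})$, and we work instead with the repetitions in its outcome sequence.

\subsection{\boldmath Previous results on \texorpdfstring{$i$}{i}-Mark}\label{sec_previous}

Sopena \cite{Sopena} solved several families of games with $|D|=1$, and proposed the study of larger sets $D$. Friman and Nivasch \cite{FN} solved further families with $D=\{d\}$. Their SG sequences are periodic between thresholds that grow like powers of $d$, and are $d$-automatic. They then turned to $\imark(\{1\},\{2,3\})$, and proved that each of the values $0,1,2$ occurs with bounded gaps. They left three problems about this game: to find a polynomial-time algorithm, to bound the gaps of the value $3$, and to characterize the sequence.

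Nivasch and Rubinstein \cite{NR} solved the first problem. Their algorithm rests on the following \emph{convergence property} \cite[Theorem 2]{NR}. For each game $\imark(\{1\},\{a,b\})$ there is a constant $c$ such that, for $n>c$, the value $\SG(n)$ is determined by $n\bmod ab$ and the values of the division options of $n-c,\ldots,n$. As they point out, this does not identify a pattern in the sequence.

\subsection{Our contributions}

Our main result is that for $\imark(\{1\},\{2,3\})$, \emph{multiplication is definable in $(\N,+,\PP)$}. Thus, although the winner of each position can be found in polynomial time, no algorithm decides the first-order statements about addition and the $P$-positions. In particular, neither the outcome sequence nor the SG sequence is automatic in any addable numeration system. See Theorem~\ref{thm_mult} in Section~\ref{sec_mult}.

The proof rests on our second result, which describes the regularity that these two sequences do have. Up to constants, the longest block that occurs twice at distance $t$ has length $\min(V_2(t),V_3(t))$. Hence a block of length $L$ can reappear only at distance $\Omega(L^2)$. We deduce that neither sequence is morphic. See Theorem~\ref{thm_rep} and Corollary~\ref{cor_morphic} in Section~\ref{sec_rep}.

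To prove this we compute the SG function on a family of arithmetic progressions. On one of them it is constantly $3$, which solves the second problem of \cite{FN}. See Theorem~\ref{thm_prog} in Section~\ref{sec_prog}. All the calculations can be checked by hand.

Our last result shows that undecidability is not special to one game. If $a$ is even, $\gcd(a,b)=1$ and $b>8a$, then the theory of $(\N,+,\SG)$ for $\imark(\{1\},\{a,b\})$ is undecidable. This covers a positive proportion of all pairs of divisors. See Theorem~\ref{thm_family} in Section~\ref{sec_family}.

\section{\boldmath Analysis of \thegame{} on arithmetic progressions}\label{sec_prog}

In Sections~\ref{sec_prog}--\ref{sec_mult} the game is always $\imark(\{1\},\{2,3\})$. Define four sequences $G_{i,j}(x)$, $x\ge1$, whose indices $i,j$ are read modulo $2$. Let $G_{0,1}(1)=1$, and let $G_{i,j}(1)=0$ in the other three cases. For $x\ge2$ let
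\[
G_{i,j}(x)=\mex\{G_{i,j}(x-1),\ G_{i-1,j}(x/2),\ G_{i,j-1}(x/3)\},
\]
where terms with a non-integer argument are omitted. See Table~\ref{tab_G}. Call $y$ a \emph{seed} if
\[
y=225545+2^7 3^9k\qquad\text{for some }k\ge1.
\]

\begin{table}[ht]
\centering
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|*{17}{c}}
$x$&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17\\\hline
$G_{0,0}$&0&1&0&2&0&1&0&1&0&2&0&1&0&1&0&2&0\\
$G_{1,0}$&0&1&2&0&1&3&0&1&0&1&0&2&0&1&0&2&0\\
$G_{0,1}$&1&2&1&0&1&0&1&2&1&0&1&3&0&2&1&0&1\\
$G_{1,1}$&0&2&1&0&1&0&1&2&0&2&0&1&0&2&0&1&0\\
\multicolumn{18}{c}{}\\
$x$&18&19&20&21&22&23&24&25&26&27&28&29&30&31&32&33&34\\\hline
$G_{0,0}$&1&0&2&0&1&0&1&0&1&0&2&0&1&0&1&0&1\\
$G_{1,0}$&1&0&1&0&1&0&3&0&1&2&0&1&3&0&1&2&1\\
$G_{0,1}$&2&0&1&2&1&0&2&0&1&2&0&1&3&0&2&1&2\\
$G_{1,1}$&2&0&1&2&0&1&0&1&2&1&0&1&0&1&2&1&0
\end{tabular}
\caption{The first terms of the four sequences $G_{i,j}$.}
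\label{tab_G}
\end{table}

\begin{theorem}\label{thm_prog}
Let $y$ be a seed, and let $i,j,x$ be integers with $1\le x\le\min(2^{i-1},3^{j-2})$. Then
\[
\SG(2^i3^jy+x)=G_{i,j}(x).
\]
In particular, $\SG(2^53^4y+6)=3$ for every seed $y$, so the value $3$ occurs with bounded gaps.
\end{theorem}

We begin with some local rules, obtained by a case analysis in the style of \cite[Section 4]{FN}. We use constantly that $p(n)=1-p(n-1)$ when $\gcd(n,6)=1$, since then $n-1$ is the only option of $n$.

\begin{lemma}\label{lem_local}
For every $k\ge1$:
\begin{itemize}
\item[(a)] $p(12k+2)=0$;
\item[(b)] $p(12k+3)=1-p(4k+1)$;
\item[(c)] $p(12k+4)=p(4k+1)\,(1-p(6k+2))$;
\item[(d)] $p(12k+10)=p(4k+3)\,p(6k+4)$.
\end{itemize}
Furthermore:
\begin{itemize}
\item[(e)] If $n>2$, $n\equiv2\pmod3$ and $\nu_2(n)$ is odd, then $n\in\NN$.
\end{itemize}
\end{lemma}

\begin{proof}
If $12k+2\in\PP$, then $12k+1\in\NN$ and $12k\in\PP$. Halving, we get that both $6k+1$ and $6k$ lie in $\NN$, which is impossible. This proves (a). Parts (b) and (c) follow by listing the options.

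We have $12k+10\in\PP$ exactly when $6k+5$ and $12k+9$ lie in $\NN$. The first condition says that $6k+4\in\PP$. Given this, $12k+8\in\NN$, so the second says that $4k+3\in\PP$. This proves (d).

We prove (e) by induction. If $\nu_2(n)=1$ then (a) applies. Otherwise $n=12k+8$. The first $P$-positions are $0,2,5,7$, so $8\in\NN$. Let $k\ge1$ and suppose that $n\in\PP$. Then $12k+6\in\PP$, so both $6k+3$ and $6k+4$ lie in $\NN$. Hence the other option of $6k+4$, which is $3k+2=n/4$, lies in $\PP$. This contradicts the induction hypothesis.
\end{proof}

\begin{lemma}\label{lem_steps}
Let $x>1$ and $x\equiv1\pmod4$.
\begin{itemize}
\item[(a)] If $\nu_2(3x+1)$ is even, and in particular if $x\equiv1\pmod8$, then $p(3x+2)=1-p(x)$.
\item[(b)] If $\nu_2(9x-1)$ is odd, then $p(9x)=p(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), Lemma~\ref{lem_local}(e) gives $(3x+1)/2\in\NN$. So $p(3x+1)=p(x)$ by Lemma~\ref{lem_local}(c), and $3x+2$ is relatively prime to $6$. In case (b), Lemma~\ref{lem_local}(e) gives $9x-1\in\NN$. So $p(9x)=1-p(3x)$, which equals $p(x)$ by Lemma~\ref{lem_local}(b).
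\end{proof}

For a positive multiple $n$ of $6$, put $v(n)=p(n-2)=1-p(n-1)$.

\begin{lemma}\label{lem_v}
For every positive multiple $n$ of $6$,
\begin{gather}
p(n)\le v(n),\qquad v(2n)\le v(n),\qquad v(3n)\le1-v(n),\label{eq_ineq}\\
v(6n)=v(3n)\,(1-v(2n)).\label{eq_v}
\end{gather}
\end{lemma}

\begin{proof}
The first two inequalities hold because $n-1$ is an option of both $n$ and $2n-2$. The third says that $p(3n-2)\le p(n-1)$. It follows from Lemma~\ref{lem_local}(c) or (d), according to whether $3n\equiv6$ or $0\pmod{12}$. Equation (\ref{eq_v}) is Lemma~\ref{lem_local}(d) with $12k+12=6n$.
\end{proof}

The local rules force two arithmetic progressions to consist of $P$-positions.

\begin{lemma}\label{lem_216}
For every $k\ge1$ we have $216k+13\in\PP$ and $216k+19\in\PP$.
\end{lemma}

\begin{proof}
We must show that $216k+12$ and $216k+18$ lie in $\NN$.

Suppose that $216k+12\in\PP$. Then $216k+10\in\PP$, so $72k+3$ and $108k+4$ lie in $\PP$ by Lemma~\ref{lem_local}(d). Hence $24k+1\in\NN$ and $24k\in\PP$. Now (\ref{eq_ineq}) gives in turn $v(24k)=1$, $v(6k)=1$, $v(18k)=0$ and $18k\in\NN$. Thus $18k+1\in\PP$ and $54k+3\in\NN$. The other two options of $108k+6$ are $108k+5$ and $36k+2$, and they also lie in $\NN$. So $108k+6\in\PP$. But this is an option of $216k+12$, a contradiction.

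Suppose that $216k+18\in\PP$. Then $216k+16\in\PP$, so $72k+5\in\PP$ and $108k+8\in\NN$ by Lemma~\ref{lem_local}(c). Since also $108k+9\in\NN$, we must have $36k+3\in\PP$. Hence $12k+1\in\NN$ and $12k\in\PP$. On the other hand, $72k+5\in\PP$ and Lemma~\ref{lem_steps}(a) give $24k+1\in\NN$, so $24k\in\PP$. But $12k$ is an option of $24k$, a contradiction.
\end{proof}

\begin{lemma}\label{lem_seed}
Every seed $y$ satisfies $y\equiv1\pmod4$, $y\in\NN$ and $2y-1\in\PP$.
\end{lemma}

\begin{proof}
We can write $y=1296s+41$, where $s=1944k+174$ and $k\ge1$. By Lemma~\ref{lem_216}, the position $648k+57=3(216k+19)$ lies in $\NN$. By Lemma~\ref{lem_steps}(a), $s-1=3(648k+57)+2\in\PP$. Thus $v(s)=0$, and (\ref{eq_ineq}) gives $32s\in\NN$. Therefore $z=32s+1\in\PP$. Since $\nu_2(9z-1)=3$, Lemma~\ref{lem_steps}(b) gives $9z\in\PP$, so $27z\in\NN$.

The options of $y-1$ are $3(432s+13)$ and $(648s+19)+1$. Both lie in $\NN$ by Lemma~\ref{lem_216}. So $y-1\in\PP$, which implies that $y$ and $2y-2$ lie in $\NN$. Finally, the options of $2y-1=81z$ are $2y-2$ and $27z$, so $2y-1\in\PP$.
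\end{proof}

The two outcomes in Lemma~\ref{lem_seed} determine the outcomes of a whole grid of multiples of $y$.

\begin{lemma}\label{lem_grid}
Let $y$ be a seed, $i\ge0$ and $j\ge2$. Then $2^i3^jy\in\PP$ if and only if $i$ is even and $j$ is odd.
\end{lemma}

\begin{proof}
Put $y_j=3^jy$. We first show that for all $j\ge0$,
\begin{equation}\label{eq_ray}
\bigl(p(y_j),\,p(2y_j-1)\bigr)=\begin{cases}(0,1),&j\text{ even},\\(1,0),&j\text{ odd}.\end{cases}
\end{equation}
The case $j=0$ is Lemma~\ref{lem_seed}. Assume (\ref{eq_ray}) for $j$, and let $x=2y_j-1$, so that $3x+2=2y_{j+1}-1$. If $j$ is even, then $y_j\equiv1\pmod4$ and $x\equiv1\pmod8$. So $y_{j+1}\in\PP$ by Lemma~\ref{lem_local}(b), and $3x+2\in\NN$ by Lemma~\ref{lem_steps}(a). If $j$ is odd, then $y_j\in\PP$ gives $y_{j+1}\in\NN$. Also $x\in\NN$ and $x\equiv1\pmod4$, so $3x+1\in\NN$ by Lemma~\ref{lem_local}(c), and $3x+2\in\PP$. This proves (\ref{eq_ray}), and with it the case $i=0$.

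Let $j\ge2$ be even. Then $v(2y_j)=0$, so (\ref{eq_ineq}) gives $v(2^iy_j)=p(2^iy_j)=0$ for all $i\ge1$.

Let $j\ge3$ be odd. Then $v(2y_j)=1$, and for $i\ge2$ equation (\ref{eq_v}) and the even case give
\[
v(2^iy_j)=v(2^{i-1}y_j)\,(1-v(2^iy_{j-1}))=v(2^{i-1}y_j).
\]
So if $n=2^iy_j$ with $i\ge1$, then $n-1\in\NN$. Also $n/3\in\NN$ by the even case. Hence $p(n)=1-p(n/2)$, and the claim follows from $p(y_j)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_prog}]
We use induction on $x$. The hypothesis implies $i\ge1$ and $j\ge2$, so $u=2^i3^jy$ is a multiple of $6$. The only option of $u+1$ is $u$, so $\SG(u+1)=p(u)=G_{i,j}(1)$ by Lemma~\ref{lem_grid}. For $x\ge2$, the options of $u+x$ are $u+x-1$, then $u/2+x/2$ if $2\mid x$, and $u/3+x/3$ if $3\mid x$. The corresponding triples $(i,j,x-1)$, $(i-1,j,x/2)$ and $(i,j-1,x/3)$ satisfy the hypothesis, so the formula follows from the definition of $G_{i,j}$. The last assertion is the case $G_{1,0}(6)=3$.
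\end{proof}

\section{\boldmath Analysis of the repetitions in \thegame}\label{sec_rep}

For a sequence $f$ and an integer $t\ge1$, let $\lambda_f(t)$ be the supremum of the lengths $L\ge0$ for which there is an $n\ge1$ with
\[
f(n+x)=f(n+t+x)\qquad\text{for all }0\le x<L.
\]
Let $\mu(t)=\min(V_2(t),V_3(t))$. Note that $\mu(t)\le\sqrt t$.

\begin{theorem}\label{thm_rep}
There is a constant $C$ such that, in the game $\imark(\{1\},\{2,3\})$, every $t\ge1$ satisfies
\[
\lfloor\mu(t)/3^{11}\rfloor\le\lambda_{\SG}(t)\le\lambda_p(t)\le C\mu(t).
\]
\end{theorem}

The lower bound will follow directly from Theorem~\ref{thm_prog}. For the upper bound we find two subsequences of $p$ that are exactly self-similar, one with ratio $2$ and one with ratio $3^{10}$. They allow us to shrink a repetition until its distance is no longer divisible by the ratio. The remaining distances are handled by compactness.

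\subsection{Two self-similar subsequences}

For $y\ge1$ let
\[
f_2(y)=p(36y-2),\qquad f_3(y)=p(512y+33).
\]

\begin{lemma}\label{lem_similar}
For all $y\ge1$ we have $f_2(2y)=f_2(y)$ and $f_3(3^{10}y+3921)=f_3(y)$.
\end{lemma}

\begin{proof}
By (\ref{eq_v}), $v(72y)=v(36y)(1-v(24y))$. If $v(36y)=1$, then (\ref{eq_ineq}) gives $v(12y)=0$ and $v(24y)=0$. So $v(72y)=v(36y)$ in all cases, which is the first identity.

For the second, start from $512y+33$, apply the map $x\mapsto3x+2$ six times, and then apply $x\mapsto9x$ twice. For $y=0$ this gives the following numbers.
\[
\begin{array}{c|ccccccccc}
x&33&101&305&917&2753&8261&24785&223065&2007585\\\hline
\nu_2(3x+1)&2&4&2&6&2&4&&&\\
\nu_2(9x-1)&&&&&&&3&5&
\end{array}
\]
For general $y$ the numbers are congruent to these modulo $512$. So they are all $1$ modulo $4$, and the listed valuations are unchanged. By Lemma~\ref{lem_steps}, each of the first six steps reverses the outcome, and the last two preserve it. The final number is $2007585+3^{10}\cdot512y=512(3^{10}y+3921)+33$.
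\end{proof}

\subsection{A compactness argument}

Let $\GG=\Z_2\times\Z_3$ be the product of the rings of $2$-adic and $3$-adic integers. It is compact, it contains $\N$ (embedded diagonally) as a dense subset, and the residue classes modulo the numbers $2^i3^j$ form a basis of its topology.

Let $f$ be a sequence of zeros and ones indexed by the positive integers. We say that $f$ is \emph{settled} at $\xi\in\GG$ if it takes one and the same value at all large integers in some neighborhood of $\xi$. We denote that value by $\hat f(\xi)$. The domain of $\hat f$ is open, and $\hat f$ is locally constant. We call $f$ \emph{tame} if this domain is dense. A \emph{period} of $f$ is an element $\tau\in\GG$ such that $\hat f(\xi+\tau)=\hat f(\xi)$ whenever both sides are defined.

Let $A(\xi)=2^i3^j\xi+c$, where $c\in\Z$ and $A(1)\ge1$. Then $A$ is a homeomorphism from $\GG$ onto an open set, and every integer in that set is the image of an integer. Therefore
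\begin{equation}\label{eq_affine}
\widehat{f\circ A}\,(\xi)=\hat f(A(\xi)),\quad\text{and each side is defined whenever the other is.}
\end{equation}
In particular, if $f$ is tame then so is $f\circ A$.

By Theorem~\ref{thm_prog}, $p$ is settled at $2^i3^jy+x$ whenever $y$ is a seed, $x\ge1$, and $i,j$ are large. These points tend to $x$ as $i,j\to\infty$. Hence $p$ is tame, and so are $f_2$ and $f_3$.

\begin{lemma}\label{lem_periods}
Let $f$ be tame. Then its periods form a closed ideal of $\GG$. If $K\subseteq\GG$ is compact and contains no period, then $\lambda_f$ is bounded on the positive integers in $K$.
\end{lemma}

\begin{proof}
Suppose that $\tau$ is not a period. Then there are $\xi\in\GG$, a modulus $M=6^s$ and a number $n_0$ such that $f$ takes one value at all integers $n\ge n_0$ in $\xi+M\GG$, and the other value at all those in $\xi+\tau+M\GG$. So the open set $\tau+M\GG$ contains no period, and $\lambda_f(t)\le n_0+M$ for every positive integer $t$ in it. This shows that the set of periods is closed. Covering $K$ by finitely many such open sets proves the last assertion.

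Clearly $0$ is a period, and the negative of a period is a period. Let $\tau,\tau'$ be periods, and let $f$ be settled at $\xi$ and at $\xi+\tau+\tau'$. By tameness we can move $\xi$ slightly, without changing these two values of $\hat f$, so that $f$ is also settled at $\xi+\tau$. Then all three values agree. So the periods form a closed subgroup. Since $\Z$ is dense in $\GG$, such a subgroup is an ideal.
\end{proof}

\begin{lemma}\label{lem_descent}
Let $\{r,r'\}=\{2,3\}$, and let $T(y)=r^ky+c$ with integers $k\ge1$ and $c\ge0$. Let $f$ be tame, with $f\circ T=f$. Suppose that $f$ is settled at two points $\xi,\eta$ with different values, and that the $r'$-adic coordinates of $\xi,T(\xi),T^2(\xi),\ldots$ come arbitrarily close to that of $\eta$. Then every period of $f$ has $r$-adic coordinate $0$, and $\lambda_f(t)=O(V_r(t))$.
\end{lemma}

\begin{proof}
Write the $r$-adic coordinate first. By (\ref{eq_affine}) we have $\hat f\circ T=\hat f$. Since $T(\zeta+\tau)=T(\zeta)+r^k\tau$, it follows that $\tau$ is a period whenever $r^k\tau$ is.

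Suppose that some period has a nonzero $r$-adic coordinate. Then the ideal of periods contains $r^s\Z_r\times\{0\}$ for some $s$, and hence it contains $\Z_r\times\{0\}$. So $\hat f$, where defined, depends only on the $r'$-adic coordinate. For a suitable $n$, the point $(\eta_r,T^n(\xi)_{r'})$ is so close to $\eta$ that $\hat f$ is defined there and equals $\hat f(\eta)$. But it also equals $\hat f(T^n(\xi))=\hat f(\xi)$, a contradiction.

Thus the compact set $\GG\setminus r^k\GG$ contains no period. By Lemma~\ref{lem_periods} there is an integer $B$ with $\lambda_f(t')<B$ whenever $r^k\nmid t'$. Write an arbitrary $t\ge1$ as $r^{k\ell}t'$ with $r^k\nmid t'$. For $y\ge1$,
\[
f(T^\ell(y))=f(y),\qquad f(T^\ell(y)+t)=f(T^\ell(y+t'))=f(y+t').
\]
These values differ for at least one of any $B$ consecutive values of $y$. The numbers $T^\ell(y)$ form an arithmetic progression with difference $r^{k\ell}$ and first term at most $(c+1)r^{k\ell}$. Hence $\lambda_f(t)\le(B+c+2)r^{k\ell}\le(B+c+2)V_r(t)$.
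\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_rep}]
The middle inequality is clear. For the first one we may assume that $\mu(t)\ge3^{11}$. Put $i=\nu_2(t)-7$ and $j=\nu_3(t)-9$. If $y$ is a seed, then so is $y+t/(2^i3^j)$. By Theorem~\ref{thm_prog}, the blocks that follow the positions $2^i3^jy$ and $2^i3^jy+t$ agree for $\min(2^{i-1},3^{j-2})\ge\mu(t)/3^{11}$ terms.

For the last inequality we apply Lemma~\ref{lem_descent} twice, using Lemma~\ref{lem_similar}. Fix a seed $y$, and let $u$ range over the four numbers $2^i3^jy$ with $i,j\in\{9,10\}$.

By Theorem~\ref{thm_prog} and column $34$ of Table~\ref{tab_G}, $p$ is settled at the four points $u+34$, and both values occur. By (\ref{eq_affine}), the same holds for $f_2$ at the points $u/36+1$. Their $3$-adic coordinates are units. Since $2$ is a primitive root modulo every power of $3$, the orbit of a $3$-adic unit under doubling is dense in the units. So Lemma~\ref{lem_descent} applies to $f_2$ with $r=2$.

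Likewise, by column $33$, $f_3$ is settled at the four points $u/512$, and both values occur. Let $T(z)=qz+3921$, where $q=3^{10}$. For an integer $z$ we have
\[
T^n(z)-z=\frac{q^n-1}{q-1}\,(T(z)-z).
\]
Here $T(z)-z$ is odd, and the fraction has $2$-adic valuation $\nu_2(n)$ because $q\equiv1\pmod4$. So $T$ is a single cycle modulo every power of $2$, and its orbits are dense in $\Z_2$. Hence Lemma~\ref{lem_descent} applies to $f_3$ with $r=3$.

Suppose that $t$ is divisible by $4608=2^9 3^2$. Restricting a repetition of $p$ to the positions $36z-2$, or to the positions $512z+33$, we get
\[
\lambda_p(t)\le36\bigl(\lambda_{f_2}(t/36)+2\bigr)=O(V_2(t)),\qquad
\lambda_p(t)\le512\bigl(\lambda_{f_3}(t/512)+2\bigr)=O(V_3(t)).
\]
It remains to treat the other $t$. If $\tau$ is a period of $p$, then so are $36\tau$ and $512\tau$. By (\ref{eq_affine}), $\tau$ is then a period of both $f_2$ and $f_3$, so $\tau=0$. Lemma~\ref{lem_periods}, with $K=\GG\setminus4608\,\GG$, now shows that $\lambda_p(t)$ is bounded for $4608\nmid t$.
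\end{proof}

\subsection{The number of blocks}

\begin{corollary}\label{cor_morphic}
In both the outcome sequence and the SG sequence of $\imark(\{1\},\{2,3\})$, the number of different blocks of length $L\ge2$ is at least $L^2/C^2$ and at most $L^{O(1)}$. Neither sequence is morphic.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm_rep} we have $\lambda_p(t)\le C\sqrt t$. So the blocks of length $L$ that start at $1,2,\ldots,\lceil L^2/C^2\rceil$ are all different.

The same bound shows that, for some fixed $e$, neither sequence contains $e$ consecutive copies of a nonempty block. If one of them were a letter-to-letter image of a word $w$ generated by a substitution, then $w$ would have this property too. By a theorem of Ehrenfeucht and Rozenberg \cite{ER} (see also \cite{Pansiot}), a word that is generated by a substitution and has this property has only $O(L\log L)$ blocks of length $L$. This contradicts the lower bound.

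For the upper bound, let $c$ be the convergence constant of Section~\ref{sec_previous}. Consider the block that starts at $n$. Discarding $O(L)$ blocks, we may assume that $n>6cL$. For $m=2^i3^j$, let $I_m$ be the set of integers in $[n/m-c,(n+L)/m]$. If $m\le L$, then by convergence the values on $I_m$ are determined by the values on $I_{2m}$ and $I_{3m}$ and by $n\bmod6m$. So the block is determined by the residue of $n$ modulo a number of size $O(L^2)$, together with the values on the sets $I_m$ with $L<m\le3L$. There are $O(\log L)$ such sets, each with at most $c+2$ elements.
\end{proof}

\section{\boldmath Defining multiplication from \thegame}\label{sec_mult}

\begin{theorem}\label{thm_mult}
Let $\PP$ be the set of $P$-positions of $\imark(\{1\},\{2,3\})$. Then multiplication is definable in $(\N,+,\PP)$. Hence the relations definable in this structure are exactly the arithmetical ones, and its first-order theory is undecidable.
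\end{theorem}

The only facts about $\PP$ that we need are Theorem~\ref{thm_rep} and that $\PP$ is computable. The latter implies that every definable relation is arithmetical. From the repetitions we recover a mixed-radix numeration system, together with an expanding map on its digit places. The idea that such a map and quantification over finite sets of places yield arithmetic goes back to Elgot and Rabin \cite{ElgotRabin}, and was used in integer bases by Villemaire \cite{Villemaire}. We give the whole argument in our setting. We use freely that the order and multiplication by a constant are definable, and that negative integers can be represented as differences.

\begin{lemma}\label{lem_m}
There are a constant $C_1\ge1$ and a definable function $m$ on the positive integers such that
\begin{equation}\label{eq_m}
m(L)\mid m(L+1),\qquad L^2/C_1\le m(L)\le C_1L^2,
\end{equation}
and such that the relation ``$m(L)$ divides $x$'' between $L$ and $x$ is definable.
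\end{lemma}

\begin{proof}
Take the constant $C$ of Theorem~\ref{thm_rep} to be an integer with $C\ge3^{11}$. For real $z>0$, let $M(z)$ be the product of the least $2^i\ge z$ and the least $3^j\ge z$, where $i,j\in\N$. Then $\mu(t)\ge z$ if and only if $M(z)\mid t$. Also $M(z)\ge z^2$, and $M(z)\le6z^2$ for $z\ge1$.

The set $H_L=\{0\}\cup\{\pm t:\lambda_p(t)\ge L\}$ is definable, uniformly in $L$. By Theorem~\ref{thm_rep},
\[
M(CL)\,\Z\subseteq H_L\subseteq M(L/C)\,\Z.
\]
Let $m(L)$ be the positive generator of the group generated by $H_L$. These inclusions and $H_{L+1}\subseteq H_L$ give (\ref{eq_m}) with $C_1=6C^2$.

The group $m(L)\Z/M(CL)\Z$ has at most $6C^4$ elements, and is generated by the image of $H_L$. So each of its elements is a sum of at most $6C^4$ elements of that image. Allowing one more summand from $M(CL)\Z$, we see that $m(L)\Z$ is the set of sums of $6C^4+1$ elements of $H_L$. This is a first-order condition, since the number of summands does not depend on $L$.
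\end{proof}

Call a sequence $1=n_0<n_1<\cdots$ a \emph{scale} if the ratios $n_{j+1}/n_j$ are bounded integers, and the relation ``$z$ is a term of the sequence and $z\mid x$'' is definable. We call the indices $j$ \emph{places}. In formulas, the place $j$ is represented by the number $n_j$.

Every $x\in\N$ has a unique expansion $x=\sum_jd_jn_j$ with $0\le d_j<n_{j+1}/n_j$. The digits are bounded and satisfy
\[
d_jn_j=(x\bmod n_{j+1})-(x\bmod n_j),
\]
so the digit of $x$ at a given place is definable. Every finite set of places is the set of places of the nonzero digits of some $x$. Hence \emph{we can quantify over finite sets of places}.

It follows that reachability is definable along any definable relation that leads from smaller to larger places. Indeed, $j'$ is reachable from $j$ exactly when $j'$ belongs to a finite set in which every element other than $j$ has a predecessor under the relation.

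\begin{lemma}\label{lem_h}
There are a scale, a constant $R$, and a definable map $h$ from places to places such that $h(0)=1$ and $2\le h(j+1)-h(j)\le R$ for all $j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem_m}, the number $1$ and the values of $m$ form a scale. For a fixed $N$, the terms whose index is a multiple of $N$ are definable by reachability, so they also form a scale. Taking $N$ large, we get a scale with $2C_1^2\le n_{j+1}/n_j\le B$ for some constant $B$.

If $L'/L\ge2C_1^2$, then (\ref{eq_m}) gives
\[
2L'/L\le m(L')/m(L)\le C_1^2(L'/L)^2.
\]
Let $\varphi$ be the $k$th iterate of $m$, where $k$ is fixed with $2^k\ge B^2$. Then the ratios $\varphi(n_{j+1})/\varphi(n_j)$ are bounded, and are at least $B^2$. Let $h_0(j)$ be the least place $j'$ with $n_{j'}\ge\varphi(n_j)$. The differences $h_0(j+1)-h_0(j)$ are bounded. They are at least $2$, because
\[
n_{h_0(j)+1}<B^2\varphi(n_j)\le\varphi(n_{j+1}).
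\]
Shifting by a constant number of places, we put $h(j)=h_0(j)-h_0(0)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_mult}]
Take the scale and the map $h$ of Lemma~\ref{lem_h}. Declare the children of the place $j$ to be $h(j),\ldots,h(j+1)-1$. This makes the places into a tree with root $0$, in which every node has between $2$ and $R$ children. The ancestor relation is definable by reachability.

Write $\bar\ell=h^\ell(0)$, and call the places $\bar0,\bar1,\ldots$ \emph{levels}. The nodes of depth $\ell$ are the $j$ with $\bar\ell\le j<\overline{\ell+1}$. So the set of levels is definable, and so is the map that sends a node of depth $\ell$ to $\bar\ell$. A node of depth $\ell$ has an \emph{address} $w_0\cdots w_{\ell-1}$, where $w_i\in\{0,\ldots,R-1\}$ tells which child is taken at depth $i$ on the way to it. For each letter $c$, the statement ``$w_i=c$'' is a definable relation between the node and the level $\bar\imath$. Every word over $\{0,1\}$ is an address.

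We first define arithmetic on the levels. Let a node of depth $\ell'$ whose only nonzero letter is $w_\ell$ stand for the pair $(\bar\ell,\bar\ell')$. Every pair with $\ell<\ell'$ arises in this way. By quantifying over three finite sets of places (for the pairs above, below and on the diagonal), we can therefore quantify over finite binary relations on the levels. Now $\ell+\ell'=\ell''$ holds exactly when $\ell'\le\ell''$ and there is a bijection from $[0,\ell)$ to $[\ell',\ell'')$. So addition of levels is definable. Divisibility is then definable by reachability. Squaring is definable since $\ell^2+\ell=\operatorname{lcm}(\ell,\ell+1)$, and multiplication since $(\ell+\ell')^2=\ell^2+2\ell\ell'+\ell'^2$. Thus the levels carry a definable copy of $(\N,+,\times)$, and every arithmetical relation is definable in this copy.

It remains to show that the map $x\mapsto\bar x$ from numbers to levels is definable. Fix a computable one-to-one coding of finite words by numbers. The statement ``$z$ is the code of the address of $j$'' is a definable relation between the level $\bar z$ and the place $j$, because we can compare the two words letter by letter. The tree is arithmetical, so the function that computes $j$ from $z$ is arithmetical. Evaluating it in the copy, we obtain a definable map that sends each place $j$ to the level $\bar\jmath$.

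Using this map, we can index the digits of a number $x$ by levels. As before, the code of the digit string of $x$, viewed as a level, is then a definable function of $x$. The function that computes $x=\sum_jd_jn_j$ from this code is arithmetical. Evaluating it in the copy, we obtain the map $x\mapsto\bar x$. Finally, $xy=z$ holds if and only if $\bar z$ is the product of $\bar x$ and $\bar y$ in the copy.
\end{proof}

\section{\boldmath Some results on \texorpdfstring{$i$-Mark$(\{1\},\{a,b\})$}{i-Mark(\{1\},\{a,b\})}}\label{sec_family}

\begin{theorem}\label{thm_family}
Let $a\ge2$ be even, and let $b>8a$ be relatively prime to $a$. Let $\SG$ be the Sprague--Grundy function of $\imark(\{1\},\{a,b\})$. Then the first-order theory of $(\N,+,\SG)$ is undecidable. In particular, $\SG$ is not automatic in any addable numeration system.
\end{theorem}

In this section $\PP$, $\NN$ and $p$ refer to this game, and $Y$ is the set of positions of value $1$. We show that $\PP$ defines the base-$b$ digits, and that $Y$ can tell apart powers of $b$ that differ modulo a power of $a$.

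Call an odd number $n\ge4a$ \emph{safe} if $n\bmod b\notin\{0,2,\ldots,4a-2\}$.

\begin{lemma}\label{lem_safe}
Every safe number lies in $\PP$. Consequently:
\begin{itemize}
\item[(a)] If $m\ge1$ is odd, then $p(bm)=1-p(m)$.
\item[(b)] A positive even multiple of $b$ lies in $Y$ if and only if none of its division options does.
\end{itemize}
\end{lemma}

\begin{proof}
Any four consecutive positions include a $P$-position. Otherwise each of the last three would have a division option in $\PP$. At most one of them is a multiple of $b$, so two of them would have the form $az$ with $z\in\PP$. This would force $a=2$ and two consecutive $P$-positions, which is impossible.

Let $n$ be safe. The interval $(n-4a,n]$ contains four positive multiples of $a$, so it contains an even $N$-position $az$ with $z\in\PP$. It contains no odd multiple of $b$, so its odd elements have no division options. Hence the outcomes alternate from $az$ up to $n$, and $n\in\PP$.

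In (a), the number $bm-2$ is safe, so $bm-1\in\NN$. The only other option of $bm$ is $m$. In (b), the subtraction option is safe, so it has value $0$.
\end{proof}

\begin{lemma}\label{lem_Vb}
The function $V_b$ is definable in $(\N,+,\PP)$.
\end{lemma}

\begin{proof}
We first define the set $E$ of odd positive $n$ with $\nu_b(n)$ even. For $0\le j<b$, fix odd numbers $c_j,c'_j\ge4a$ with $c_j\equiv2^j$ and $c'_j\equiv-2^j\pmod b$. Let $n=b^km$ be odd, with $b\nmid m$. Write $c_jm\equiv2\rho_j\pmod b$ with $0<\rho_j<b$. Then $c_jm$ is safe if $\rho_j\ge2a$, and $c'_jm$ is safe if $b-\rho_j\ge2a$. So for every $j$ at least one of the two is safe. As $j$ increases, the number $\min(\rho_j,b-\rho_j)$ keeps doubling until a step at which it becomes at least $b/3$. So for some $j<b$ both are safe. By Lemma~\ref{lem_safe}(a), $k$ is even if and only if $c_jn$ and $c'_jn$ both lie in $\PP$ for some $j<b$. This defines $E$.

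For $t\ge1$, let $y(t)$ be the least odd $x>0$ such that exactly one of $x$ and $x+2t$ lies in $E$. Such an $x$ must be a multiple of $V_b(t)$, and $x=bV_b(t)$ has this property. So
\begin{equation}\label{eq_y}
V_b(t)\le y(t)\le bV_b(t).
\end{equation}
If $t$ is a power of $b$, then $y(t)=(b-2)t$. Otherwise $t\ge2V_b(t)$, and (\ref{eq_y}) gives $y(t)<(b-2)t$. So the powers of $b$ are definable. By (\ref{eq_y}) again, a power $z$ of $b$ divides $t$ if and only if $y(t+cz)\ge bz$ for some $c\in\{0,\ldots,b-1\}$. This defines $V_b$.
\end{proof}

\begin{lemma}\label{lem_checker}
Let $m$ be a positive even number with $b\nmid m$ and $m-1\in\PP$. Suppose that $m/a$, if it is an integer, is an odd $P$-position. Then for $0\le r\le k$ we have $a^rb^km\in Y$ if and only if $r+k$ is even.
\end{lemma}

\begin{proof}
Write $(r,k)$ for the position $a^rb^km$, and use induction on $r+k$. All options of $(0,0)$ lie in $\PP$, so $(0,0)\in Y$. If $r+k$ is odd, then $r\le k-1$ and the option $(r,k-1)$ lies in $Y$, so $(r,k)\notin Y$.

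Let $r+k$ be even and $k\ge1$. We apply Lemma~\ref{lem_safe}(b). If $r\ge1$, then both division options of $(r,k)$ have the option $(r-1,k-1)\in Y$, so neither lies in $Y$. If $r=0$, then $(0,k-1)\notin Y$ by induction. The option $b^km/a$ exists only if $a\mid m$, and then it lies in $\PP$ by Lemma~\ref{lem_safe}(a), since $k$ is even.
\end{proof}

Let $W_L(i)$ denote the block of length $L$ of the SG sequence that starts at position $2b^i$.

\begin{lemma}\label{lem_blocks}
For every $N$ there is an $L$ such that at least $N$ different blocks are each equal to $W_L(i)$ for infinitely many $i$.
\end{lemma}

\begin{proof}
Choose a residue $\rho$ modulo $b$ such that none of
\[
\rho-1,\qquad a^{-1}\rho,\qquad a\rho-1,\qquad\rho
\]
is congruent to an element of $\{0,2,\ldots,4a-2\}$. This excludes at most $8a<b$ residues. Choose $s\ge1$ such that $b,b^2,\ldots,b^N$ are distinct modulo $a^s$. Let $Q$ be the order of $b$ modulo $a^{s+1}$, and let $L=2(ab)^{s+1}$.

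Fix $1\le e<e'\le N$, and let $r=\nu_a(b^{e'}-b^e)<s$. By the Chinese remainder theorem there is an $x$ with $0\le2x<L$ such that
\[
b^e+x\equiv a^{r+1}\pmod{a^{s+1}},\qquad 2x\equiv a^{r+1}b^s\rho\pmod{b^{s+1}}.
\]
Let $i\equiv e$ and $i'\equiv e'\pmod Q$ be large. Then $\nu_a(b^i+x)=r+1$ and $\nu_a(b^{i'}+x)=r$. Hence
\[
2b^i+2x=a^{r+1}b^sm,\qquad 2b^{i'}+2x=a^rb^sm',
\]
where $m$ and $m'$ are even and not divisible by $2a$, and where $m\equiv\rho$ and $m'\equiv a\rho\pmod b$. By the choice of $\rho$, neither $m$ nor $m'$ is divisible by $b$. Moreover $m-1$ and $m'-1$ are safe, and so are $m/a$ and $m'/a$ when they are integers. By Lemma~\ref{lem_checker}, exactly one of the two displayed positions lies in $Y$. So $W_L(i)\ne W_L(i')$.

For each $e$, choose a block that equals $W_L(i)$ for infinitely many $i\equiv e\pmod Q$. By the above, these $N$ blocks are different.
\end{proof}

We finish by writing the adjacency matrix of a graph along the powers of $b$, one row after another. A similar coding is used by Hieronymi and Schulz \cite{HS}.

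\begin{proof}[Proof of Theorem~\ref{thm_family}]
By Lemma~\ref{lem_Vb}, the powers of $b$ form a scale in the sense of Section~\ref{sec_mult}. So we can quantify over finite sets of exponents, where the exponent $i$ is represented by $b^i$. The relation $W_L(i)=W_L(i')$ is definable as well.

Given $L$ and finite sets of exponents $U$, $F$ and $A$, define a directed graph on $U$, with loops allowed, as follows. Two exponents are \emph{in the same row} if the same elements of $F$ lie at or below them. There is an edge from $u$ to $u'$ if some $i\in A$ is in the same row as $u$ and satisfies $W_L(i)=W_L(u')$. This is a single first-order definition with parameters $L,U,F,A$.

Every directed graph $\Gamma$ on $\{1,\ldots,N\}$ is isomorphic to one of these graphs. Indeed, take $L$ and $N$ blocks as in Lemma~\ref{lem_blocks}. Choose exponents
\[
i_{1,1}<\cdots<i_{1,N}<i_{2,1}<\cdots<i_{2,N}<\cdots<i_{N,N}
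\]
such that $W_L(i_{x,y})$ is the $y$th block. Let $U$ consist of the $i_{x,x}$, let $F$ consist of the $i_{x,1}$, and let $A$ consist of the $i_{x,y}$ for which $(x,y)$ is an edge of $\Gamma$.

Thus from any first-order sentence about one binary relation we can compute a sentence about $(\N,+,\SG)$ which says that the former has a nonempty finite model. By Trakhtenbrot's theorem (see \cite[Chapter 9]{Libkin}), the existence of such a model is undecidable.
\end{proof}

\section{Discussion}

If $a$ and $b$ are powers of the same integer $k$, then the SG sequence of $\imark(\{1\},\{a,b\})$ is $k$-automatic. Indeed, by the convergence property, for large $n$ the values on $[n-c,n]$ are determined by $n\bmod ab$ and the corresponding blocks that end at $\lfloor n/a\rfloor$ and $\lfloor n/b\rfloor$. An automaton can keep track of these blocks as it reads $n$ in base $k$. Our results suggest that this is the only decidable case.

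\begin{conjecture}
If $a$ and $b$ are not powers of a common integer, then the first-order theory of $(\N,+,\SG)$ for $\imark(\{1\},\{a,b\})$ is undecidable.
\end{conjecture}

We have proved this only for $\{2,3\}$ and for the pairs in Theorem~\ref{thm_family}. For the latter pairs we have not shown that multiplication is definable.

Several questions about $\imark(\{1\},\{2,3\})$ remain. We do not know whether each SG value has a limiting frequency, or what the true growth exponent in Corollary~\ref{cor_morphic} is. The progression of threes in Theorem~\ref{thm_prog} has difference $2^{12}3^{13}$, whereas the largest gap observed in \cite{FN} is $240$.

\end{document}
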